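# Distributed SGD with Any Number of Byzantine Workers: A $\sqrt d$ Threshold for Linear Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** In serverless learning, a worker can defend itself against any number of Byzantine peers by checking their models against its own data. This work studies how much the worker can still gain from its honest peers when communication is limited. An asynchronous stochastic gradient descent (SGD) algorithm is proposed that runs on any network, exchanges only models, and needs no bound on the number of attackers. For well-conditioned strongly convex problems in dimension $d$ with $M$ samples per worker, it attains excess risk $\tilde O((d/h+\sqrt{Dd})/M)$, where $h$ and $D$ are the size and the diameter of the worker's honest component. Conversely, there are networks of degree six and small honest diameter on which every protocol with $B$ bits per link has excess risk $\Omega(\sqrt{d/\log(Bh)}/M)$. Hence, for polylogarithmic honest diameter and polynomial communication, the optimal worst-case rate is $\tilde\Theta((d/h+\sqrt d)/M)$. The speedup is linear up to about $\sqrt d$ honest workers, and extending it to $d^{1/2+c}$ workers requires $\exp(d^{2c-o(1)})$ bits.

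## I. Introduction

Devices with small local datasets collaborate in order to learn better models than they could learn alone. In dimension $d$, a worker with $M$ samples typically reaches excess risk of order $d/M$, whereas $h$ honest workers together reach $d/(hM)$. Byzantine workers, which may send arbitrary messages, put this gain at risk, and most defenses require them to be a minority [2]–[7].

Jin, He and Dai [1] proposed to remove both this requirement and the parameter server by letting each worker use its own model and data as the ground truth. In their simulations, the accuracy is close to that of a system with only honest workers. Their analysis does not establish this gain: when the number of attackers is unknown, their bound is smallest if no differing model is ever accepted. The later guarantee for general graphs in [8] also does not improve with the number of honest workers. The difficulty is that attackers can stay just inside the tolerance of each local test, and their influence can accumulate over several hops.

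This work gives two results on the attainable gain.

1. **An algorithm for every network (Theorem 1).** Each worker learns its mixing weights from its own samples. If the honest subgraph has polylogarithmic diameter, or is a grid, the speedup is linear up to $\sqrt d$ workers, apart from logarithmic factors. If it is merely connected, the speedup is linear up to $d^{1/3}$ workers.
2. **A matching limit for every protocol (Theorem 2).** With $B$ bits per link, the worst-case speedup is $O(\sqrt{d\log(Bh)})$, already for Gaussian mean estimation. The protocol may know the topology, forward raw data, and use unlimited local computation.

Section II fixes the notation and Section III states the problem. Section IV presents the algorithm and Section V proves the lower bound. Section VI discusses related works, and Section VII concludes.

## II. Preliminaries and Notations

Samples $z$ are drawn from an unknown distribution. A model $w\in\mathbb R^d$ has loss $f(w,z)$ and risk $F(w)=\mathbb E f(w,z)$. Its excess risk is $F(w)-F^*$, where $F^*=\min F$. Let $\mathcal W=\{w:\|w\|\le\rho\}$, and let $\mathrm{proj}$ be the Euclidean projection onto $\mathcal W$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors, and TV denotes total variation distance.

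**Assumption 1.** The risk $F$ is $\lambda$-strongly convex on $\mathbb R^d$, its gradient is $L$-Lipschitz, and $\|\nabla F(0)\|\le\lambda\rho$. For every $w\in\mathcal W$ and every unit vector $y$,
$$\mathbb E\nabla f(w,z)=\nabla F(w),\qquad \mathbb E\exp\big(\langle\nabla f(w,z),y\rangle^2/\sigma^2\big)\le2 .$$

Write $\kappa=L/\lambda$. For $w\in\mathcal W$ and unit $y$, the inequality $e^x\ge1+x$ and Markov's inequality give
$$\mathbb E\langle\nabla f(w,z),y\rangle^2\le\sigma^2,\qquad \Pr\big(|\langle\nabla f(w,z),y\rangle|>t\big)\le2e^{-t^2/\sigma^2}.\tag{1}$$
Thus $\|\nabla F\|\le\sigma$ and $\mathbb E\|\nabla f\|^2\le d\sigma^2$ on $\mathcal W$. Strong convexity then gives
$$\rho\le\sigma/\lambda,\qquad F(w)-F^*\le\sigma^2/(2\lambda)\quad(w\in\mathcal W),\tag{2}$$
where the first inequality compares the gradients at two antipodal points. For $\|w\|\ge\rho$ we have $\langle\nabla F(w),w\rangle\ge\lambda\|w\|^2-\lambda\rho\|w\|\ge0$. Therefore
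$$F(\mathrm{proj}(w))\le F(w)\quad\text{for all }w\in\mathbb R^d.\tag{3}$$

**Example (Gaussian mean estimation).** Let $z\sim N(\mu,I_d)$ with $\|\mu\|\le1$, and $f(w,z)=\frac12\|w-z\|^2$. Assumption 1 holds with $\lambda=L=\rho=1$ and $\sigma=4$. The excess risk is $\frac12\|w-\mu\|^2$.

**Definition 1.** Let $C$ be a connected graph with $k$ vertices and $m$ edges. The effective resistance $\mathrm{Res}(v,i)$ is the minimum of $\sum_e\theta(e)^2$ over unit flows $\theta$ from $v$ to $i$ in $C$. Define
$$r(C,i)=\max\Big\{1,\ \frac m{k^2}\sum_{v\in C}\mathrm{Res}(v,i)\Big\}.$$

If $C$ is a tree of depth $D\ge1$ rooted at $i$, then $r(C,i)\le D$. If $C$ is a square grid, then $r(C,i)=O(\log k)$ [23].

## III. Problem Formulation

The workers are the vertices of an undirected graph of maximum degree at most $\Delta$, and they communicate only with their neighbors. An unknown fixed set of them is honest. Each honest worker can draw $M$ independent samples from the common distribution. A worker knows on which link a message arrives, but there is no public-key infrastructure for verifying relayed messages.

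All other workers are Byzantine and are controlled by one computationally unbounded adversary. Their number and positions are unrestricted. The adversary knows the distribution and the entire past, including all samples already drawn. It cannot foresee future samples or clock ticks.

As in [1], each worker has an independent Poisson clock of rate one, and requests are answered without delay. The workers can also read a common time, which is used to delimit epochs and form time averages.

The lower bound concerns a much larger class of methods.

**Definition 2.** A *protocol* uses a common random string $\omega$ and, for each $\omega$, finitely many rounds. Each message and each output is an arbitrary function of $\omega$ and of the worker's identity, samples, private coins and previously received messages. These functions may depend on the network. The protocol has *cost* at most $B$ if, for each $\omega$, the whole conversation on a link between honest workers, including silent rounds, has at most $2^B$ possible values over all data, coins and attacks.

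Asynchronous algorithms are covered by including the tick times in $\omega$. The goal is to find the smallest excess risk that a protocol of moderate cost can guarantee to the honest workers.

## IV. Proposed Algorithm

The steps are listed in Algorithm 1. At the start of an epoch, each worker computes a mini-batch gradient step. During the epoch, it repeatedly mixes three kinds of candidates: its current model, its neighbors' models, and a small move toward its gradient step.

Each candidate is scored by an inner product with a fresh stochastic gradient, which resembles the acceptance test of [1]. The scores are accumulated in multiplicative weights, following [16]–[18]. Since each score is a scalar, the cost of learning the weights does not depend on $d$.

For an integer $n\ge3$, the parameters are
$$S=\lceil\kappa\ln n\rceil,\quad \Lambda=\ln(2(\Delta+2)n),\quad \eta=\frac{\lambda}{8\sigma^2\sqrt\Lambda},\quad \gamma=\frac1{2\kappa+\sqrt d},\quad \tau=\frac\sigma{4\lambda n}.$$

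---

**Algorithm 1: Byzantine tolerant SGD with learned mixing weights (worker $v$)**

Set $w_v^0=0$. For epochs $s=1,\dots,S$, each of duration $n$:

1. Draw $n$ samples and let $g_v$ be their average gradient at $w_v^{s-1}$. Set $u_v=w_v^{s-1}-g_v/L$ and $x_v=w_v^{s-1}$. Let $q$ be uniform on $\deg(v)+2$ candidates.
2. Answer each request with $x_v$, rounded with Euclidean error at most $\tau$.
3. At each tick of the local clock:
   - Request the neighbors' models, replacing missing or invalid replies by $0$.
   - Form the candidates $y_j$. They are $x_v$, $\mathrm{proj}(x_v+\gamma(u_v-x_v))$, and the projections of the replies.
   - Set $x_v^+=\sum_jq_jy_j$.
   - Then draw a sample $z$ and compute the scores $c_j=\langle\nabla f(x_v^+,z),\,x_v^+-y_j\rangle$.
   - If $\max_j|c_j|\le1/(2\eta)$, replace every $q_j$ by $q_j(1+\eta c_j)$.
   - Set $x_v=x_v^+$.
4. Let $w_v^s$ be the time average of $x_v$ over the epoch.

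Ticks after the first $2nS$ are ignored. The output is $w_v^S$.

---

Each worker uses at most $M=3nS$ samples. A tick takes one stochastic gradient and $O(\Delta d)$ arithmetic operations. The cost in the sense of Definition 2 is $O(Md\log(dM))$.

**Theorem 1.** *Let Assumption 1 hold. Let $i$ be an honest worker, and let $C$ be any connected subgraph that consists of $k$ honest workers and contains $i$. Put $r=r(C,i)$ and $\ell=11\Lambda^{3/2}$. Under every attack, Algorithm 1 satisfies*
$$\mathbb EF(w_i^S)-F^*\le\frac{\sigma^2}{\lambda n}\Big[\frac d{2k}+\ell\big(6\kappa\sqrt{rd}+2\kappa^2+2k\big)\Big].\tag{4}$$

*Proof.* Workers outside $C$ may be treated as Byzantine. We analyze the process in which the workers of $C$ never ignore a tick. A Poisson variable of mean $nS$ exceeds $2nS$ with probability at most $e^{-nS/3}\le1/n$. By (2), this modification changes the expected risk by at most $k\sigma^2/(2\lambda n)$, which is added at the end.

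Put $\varepsilon=\ell\sigma^2/(\lambda n)$ and fix an epoch $s$. For a process $\phi$, let $\mathrm{Av}[\phi]=\frac1n\mathbb E\int\phi(t)\,dt$, with the integral taken over the epoch. If $\phi(t)$ is determined by the history before $t$, the compensation formula for a Poisson process gives
$$\mathbb E\sum_{\text{ticks }t\text{ of }v}\phi(t)=n\,\mathrm{Av}[\phi].\tag{5}$$

*Step 1: A worker competes with each honest candidate.* Fix $v\in C$. Let $y$ be one of the following processes, evaluated just before each tick: $x_v$, $\mathrm{proj}(x_v+\gamma(u_v-x_v))$, or $x_{v'}$ for a fixed neighbor $v'\in C$. We claim that
$$\mathbb E\sum_{\text{ticks of }v}\Big[F(x_v)-F(y)+\frac\lambda4\|x_v^+-y\|^2\Big]\le n\varepsilon.\tag{6}$$

Let $j$ be the corresponding candidate, and let $\chi$ indicate that the weights are updated at a given tick. The $q$-weighted sum of the scores is zero, so $q$ remains a probability vector. Since $q_j\le1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
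$$\sum_{\text{ticks}}\chi\,(c_j-\eta c_j^2)\le\frac{\ln(\Delta+2)}\eta\le\frac{8\Lambda^{3/2}\sigma^2}\lambda.\tag{7}$$

Condition on everything that precedes the drawing of $z$, including the replies. Every candidate is within $2\sigma/\lambda$ of $x_v^+$. Hence (1) gives $\Pr(\chi=0)\le2(\Delta+2)e^{-4\Lambda}\le1/n$. With $\delta=\|x_v^+-y_j\|$, strong convexity, (1) and the Cauchy–Schwarz inequality give
$$\mathbb Ec_j\ge F(x_v^+)-F(y_j)+\frac\lambda2\delta^2,\qquad \eta\,\mathbb Ec_j^2\le\frac\lambda8\delta^2,$$
$$\mathbb E(1-\chi)|c_j|\le\frac{\sigma\delta}{\sqrt n}\le\frac\lambda8\delta^2+\frac{2\sigma^2}{\lambda n}.$$
The expected number of ticks is $n$, so (7) implies
$$\mathbb E\sum_{\text{ticks}}\Big[F(x_v^+)-F(y_j)+\frac\lambda4\|x_v^+-y_j\|^2\Big]\le(8\Lambda^{3/2}+2)\frac{\sigma^2}\lambda .$$

Replacing $F(x_v^+)$ by $F(x_v)$ adds a telescoping sum, which is at most $\sigma^2/(2\lambda)$ by (2). Since $\|y_j-y\|\le\tau$, replacing $y_j$ by $y$ adds at most $\sigma\tau+\lambda\rho\tau\le\sigma^2/(2\lambda n)$ per tick. As $8\Lambda^{3/2}+3\le\ell$, (6) follows.

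*Step 2: Honest neighbors stay close.* Let $\beta_v=\mathrm{Av}[F(x_v)]-F^*$. For an edge $vv'$ of $C$, apply (5) and (6) at both endpoints to obtain
$$|\beta_v-\beta_{v'}|\le\varepsilon.\tag{8}$$
Name the endpoints so that $\beta_v\ge\beta_{v'}$. Then (6), with $y=x_v$ and with $y=x_{v'}$, bounds each of $\mathbb E\sum\|x_v^+-x_v\|^2$ and $\mathbb E\sum\|x_v^+-x_{v'}\|^2$ by $4n\varepsilon/\lambda$. By (5),
$$\mathrm{Av}\big[\|x_v-x_{v'}\|^2\big]\le16\varepsilon/\lambda.\tag{9}$$

*Step 3: Comparison with a pooled gradient step.* Write $u_v=\bar u_v+\xi_v$, where $\bar u_v=w_v^{s-1}-\nabla F(w_v^{s-1})/L$. Given the earlier epochs, the vectors $\xi_v$, $v\in C$, are independent and centered. Their second moments are at most $V=d\sigma^2/(L^2n)$.

Put $\xi_C=\frac1k\sum_{v\in C}\xi_v$ and $p_v=\bar u_v+\xi_C$. Smoothness and the usual contraction of a gradient step give
$$\mathbb EF(p_v)-F^*\le\Big(1-\frac1\kappa\Big)\big(\mathbb EF(w_v^{s-1})-F^*\big)+\frac{LV}{2k}.\tag{10}$$

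Let $y=\mathrm{proj}(x_v+\gamma(u_v-x_v))$, and note that $u_v-x_v=(p_v-x_v)+(\xi_v-\xi_C)$. By (3), smoothness and strong convexity,
$$\begin{aligned}F(y)-F(x_v)\le{}&\gamma\Big[F(p_v)-F(x_v)-\frac\lambda2\|p_v-x_v\|^2\Big]+\gamma\langle\nabla F(x_v),\xi_v-\xi_C\rangle\\&+L\gamma^2\|p_v-x_v\|^2+L\gamma^2\|\xi_v-\xi_C\|^2 .\end{aligned}$$
The terms in $\|p_v-x_v\|^2$ can be dropped because $L\gamma\le\lambda/2$. By (5) and (6), $\mathrm{Av}[F(y)-F(x_v)]\ge-\varepsilon$. Averaging over $C$ therefore gives
$$\frac1k\sum_v\beta_v\le\frac1k\sum_v\big(\mathbb EF(p_v)-F^*\big)+L\gamma V+\frac\varepsilon\gamma+X,\tag{11}$$
where $X=\frac1k\sum_v\mathrm{Av}[\langle\nabla F(x_v),\xi_v-\xi_C\rangle]$.

*Step 4: The adversary's use of the honest noise.* The term $X$ need not vanish, since the adversary knows $\xi_v$ and influences $x_v$. It is controlled by (9).

Orient the edges of $C$. Let $G_e$ be the value of $\nabla F(x_v)$ at the tail of $e$ minus its value at the head. Let $\theta_v$ be a unit flow of minimum energy from $v$ to $i$, so that $\nabla F(x_v)-\nabla F(x_i)=\sum_e\theta_v(e)G_e$. Since $\sum_v(\xi_v-\xi_C)=0$,
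$$X=\frac1k\sum_e\mathrm{Av}[\langle G_e,\zeta_e\rangle],\qquad\zeta_e=\sum_v\theta_v(e)(\xi_v-\xi_C).$$
The coefficients of the $\xi_v$ in $\zeta_e$ are the numbers $\theta_v(e)$ minus their mean. Hence $\mathbb E\|\zeta_e\|^2\le V\sum_v\theta_v(e)^2$. Also, $\mathrm{Av}[\|G_e\|^2]\le16L^2\varepsilon/\lambda$ by (9). If $C$ has $m$ edges, the Cauchy–Schwarz inequality yields
$$X\le\frac1k\sqrt{\frac{16mL^2\varepsilon}\lambda}\sqrt{V\sum_v\mathrm{Res}(v,i)}\le\frac{4\sigma^2\sqrt{r\ell d}}{\lambda n}.\tag{12}$$

*Step 5: Recursion over the epochs.* Let $\beta^{(s)}$ be the left side of (11) in epoch $s$, and put $\beta^{(0)}=F(0)-F^*$. By convexity, $\mathbb EF(w_v^s)-F^*\le\beta_v$. Combining (10)–(12),
$$\beta^{(s)}\le\Big(1-\frac1\kappa\Big)\beta^{(s-1)}+\frac{\sigma^2}{\lambda n}\Big[\frac d{2\kappa k}+\frac{\sqrt d}\kappa+\ell(2\kappa+\sqrt d)+4\sqrt{r\ell d}\Big].$$
By (2) and the choice of $S$,
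$$\beta^{(S)}\le\frac{\sigma^2}{\lambda n}\Big[\frac12+\frac d{2k}+6\kappa\ell\sqrt{rd}+2\kappa^2\ell\Big].$$
Finally, (8) gives $\beta_i\le\beta^{(S)}+(k-1)\varepsilon$ in the last epoch. Adding the error for ignored ticks proves (4). ∎

**Remark 1.** The algorithm does not know $C$, so (4) holds for the best choice of $C$. Suppose that $\kappa$ and $\sigma^2/\lambda$ are constants, and that the honest component of $i$ has $h$ workers and diameter $D\ge1$. Take $C$ to be the first $k$ vertices of a breadth-first tree rooted at $i$.

- The choice $k=\min\{h,\lceil\sqrt d\rceil\}$ gives excess risk $\tilde O((d/h+\sqrt{Dd})/M)$.
- The choice $k=\min\{h,\lceil d^{1/3}\rceil\}$, with $r\le k$, gives $\tilde O((d/h+d^{2/3})/M)$ for every diameter.

If the component is a square grid, taking a subgrid gives $\tilde O((d/h+\sqrt d)/M)$. In all cases, the Byzantine workers enter the bound only through $\log\Delta$.

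## V. Limits of Collaboration

This section shows that the term $\sqrt d/M$ cannot be avoided. In the attack, the Byzantine workers imitate a huge network whose data have a slightly wrong mean. A few honest workers cannot detect the discrepancy. Many could, but their information would have to travel far, and the number of plausible senders doubles at every hop. The main task is to prove that interaction cannot amplify weak local evidence.

Call a tree *$R$-sparse* if its degrees are at most three and every ball of radius $R$ has at most $4R$ vertices. The *double* of a tree $\mathcal T$ has two workers $(a,0)$ and $(a,1)$ for each vertex $a$. Workers $(a,c)$ and $(b,c')$ are linked whenever $ab$ is an edge of $\mathcal T$. The double of an $R$-sparse tree has degree at most six.

**Theorem 2.** *Let $h\ge2$, $B\ge1$ and $R=\lceil4\ln(40h^2\sqrt B)\rceil$, and suppose that $R\le d\le M$. Let $\mathcal T$ be an $R$-sparse tree with $h$ vertices. Consider any protocol of cost at most $B$ for Gaussian mean estimation on the double of $\mathcal T$. There are a mean $\mu$ with $\|\mu\|\le1$, a set of $h$ honest workers inducing a copy of $\mathcal T$, and an attack under which the expected excess risk, averaged over the honest workers, is at least*
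$$\frac1{128M}\sqrt{\frac dR}.$$

*Proof.* Choose independent uniform bits $c=(c_a)_{a\in\mathcal T}$, and let the workers $(a,c_a)$ be honest. Independently, choose $\mu$ uniformly from $\{-\alpha,\alpha\}^d$, where
$$\alpha^2=\frac1{8M\sqrt{Rd}}.$$
Then $\|\mu\|\le1$. It suffices to bound the risk averaged over $c$ and $\mu$. The string $\omega$ is independent of both and is fixed from now on.

*Step 1: The attack.* Let $\mathcal U$ be the universal cover of the network, that is, its tree of non-backtracking walks from a fixed worker. Each vertex of $\mathcal U$ is labelled by a worker, and its neighbors are labelled bijectively by that worker's neighbors.

The honest subgraph is a tree. It therefore has a label-preserving copy in $\mathcal U$, which is unique up to a label-preserving automorphism. Identify the honest workers with this copy. Every outside vertex adjacent to the copy has a Byzantine label.

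At each outside vertex, the adversary runs the program of its label with fresh private coins and $M$ samples from $N(0,I_d)$. Messages to and from the copy pass through the corresponding real links. Only finitely many vertices matter, because there are finitely many rounds.

For $A\subseteq\mathcal T$, let $\mathsf E(A)$ be the experiment on $\mathcal U$ in which the vertices of the copy indexed by $A$ have data with mean $\mu$, and all other vertices have data with mean $0$. The real execution is $\mathsf E(\mathcal T)$. Let $\Pi_e$ be the conversation on edge $e$ of the copy, and let $\mathcal N_a$ be the ball of radius $R$ around $a$ in $\mathcal T$.

*Step 2: Distant data have little influence in local experiments.* For an ordered edge $(a,b)$, let $\delta(a,b)$ be the TV distance between the laws of $\Pi_{ab}$ in $\mathsf E(\mathcal N_a)$ and in $\mathsf E(\mathcal N_a\cap\mathcal N_b)$, given $\mu$ and $c$. We claim that
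$$\mathbb E_{\mu,c}\,\delta(a,b)\le h\sqrt B\,e^{-R/4}.\tag{13}$$

The two sets differ in at most $h$ vertices. Each lies at distance exactly $R$ from $a$, on $a$'s side of the edge. Remove them one at a time. It is then enough to compare $\mathsf E(A)$ with $\mathsf E(A\setminus\{t\})$, where $t\in A\subseteq\mathcal N_a$ and $t$ is such a vertex.

Fix $c_a$, $c_b$ and the edge of $\mathcal U$ that represents $ab$. Starting at its endpoint over $a$, the path from $a$ to $t$ has $J=2^R$ lifts with distinct endpoints. The honest copy of $t$ is endpoint number $I$, and $I$ is uniform on $\{1,\dots,J\}$.

Let $Y_1,\dots,Y_J$ be the datasets at these endpoints. Let $U$ consist of all other data and all private coins. Using the conditional laws of $\mathsf E(\emptyset)$, define
$$\varphi_j(U,y)=\mathrm{TV}\big(\mathrm{law}(\Pi_{ab}\mid U,Y_j=y),\ \mathrm{law}(\Pi_{ab}\mid U)\big).$$
These functions do not depend on $\mu$. In $\mathsf E(\emptyset)$, the $Y_j$ are independent given $U$. Pinsker's inequality and the chain rule for mutual information $\mathrm{MI}$ give
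$$\sum_{j=1}^J\mathbb E_\emptyset\,\varphi_j(U,Y_j)^2\le\frac12\sum_{j=1}^J\mathrm{MI}(Y_j;\Pi_{ab}\mid U)\le\frac12H(\Pi_{ab})\le B.\tag{14}$$

Given $\mu$ and $c$, the two experiments being compared differ only in the law of $Y_I$. In both, every other $Y_j$ has mean zero. By convexity, the TV distance between the two laws of $\Pi_{ab}$ is at most the expectation of $\varphi_I(U,Y_I)$ in $\mathsf E(A)$.

Now average over $\mu$ with $c$ fixed. Let $\mathcal L$ be the likelihood ratio of the resulting mixture of data with respect to $\mathsf E(\emptyset)$. If $\mu'$ is an independent copy of $\mu$, then
$$\mathbb E_\emptyset\mathcal L^2=\mathbb E\,e^{|A|M\langle\mu,\mu'\rangle}=\cosh(|A|M\alpha^2)^d\le e^{d(4RM\alpha^2)^2/2}=e^{R/8}.$$
The averaged distance is thus at most $\mathbb E_\emptyset[\mathcal L\varphi_I]\le e^{R/16}(\mathbb E_\emptyset\varphi_I^2)^{1/2}$. Averaging over $I$ and using (14), it is at most
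$$e^{R/16}\sqrt{B\,2^{-R}}\le\sqrt B\,e^{-R/4}.$$
This proves (13).

*Step 3: Gluing the local experiments.* Fix $\mu$, $c$ and a vertex $a_0$. Write $\Pi_{\partial a}$ for the conversations on the edges of $\mathcal T$ incident to $a$. We claim that the laws of $\Pi_{\partial a_0}$ in $\mathsf E(\mathcal T)$ and in $\mathsf E(\mathcal N_{a_0})$ are within TV distance
$$2\sum_{(a,b)}\delta(a,b),\tag{15}$$
where the sum runs over ordered edges.

We use the rectangle property of protocols. Suppose that deleting some edges splits $\mathcal U$ into parts. Prescribed conversations occur on those edges exactly when each part, if fed its prescribed incoming messages, emits its prescribed outgoing messages. The parts have independent data and coins. Hence the probability is a product with one factor per part.

First delete all edges of the honest copy. The law of all its conversations in $\mathsf E(\mathcal T)$ is
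$$P(\pi)=\prod_ag_a(\pi_{\partial a}),$$
where $g_a$ is the factor of the part containing $a$, when $a$ has data with mean $\mu$.

Next delete only the edge $ab$. Let $m_{b\to a}(\pi_{ab})$ be the factor of $b$'s side in $\mathsf E(\mathcal N_a)$. The law of $\Pi_{\partial a}$ in $\mathsf E(\mathcal N_a)$ and the law of $\Pi_{ab}$ in $\mathsf E(\mathcal N_a\cap\mathcal N_b)$ are, respectively,
$$Q_a=g_a\prod_{b\sim a}m_{b\to a},\qquad Q_{ab}=m_{a\to b}\,m_{b\to a}.$$
Consequently,
$$\prod_aQ_a(\pi_{\partial a})=P(\pi)\prod_eQ_e(\pi_e).\tag{16}$$

For $e=ab$, let $Q_{a,e}$ be the marginal of $Q_a$ on $e$. Then $\mathrm{TV}(Q_{a,e},Q_e)=\delta(a,b)$. Put $Z_e=\max\{Q_e,Q_{a,e},Q_{b,e}\}$, pointwise.

Root $\mathcal T$ at $a_0$ and consider the following sampling procedure. Draw $\pi_{\partial a_0}$ from $Q_{a_0}$, and visit the other vertices in breadth-first order. At a vertex $b$ with parent $a$ and parent edge $e$, abort with probability $1-Q_{b,e}(\pi_e)/Z_e(\pi_e)$. Otherwise, draw the rest of $\pi_{\partial b}$ from $Q_b(\cdot\mid\pi_e)$.

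Because $Q_{a,e}\le Z_e$, induction shows that the probability of passing $b$ with a given value $\pi_{\partial b}$ is at most $Q_b(\pi_{\partial b})$. The probability of aborting at $b$ is therefore at most
$$\sum_{\pi_e:\,Z_e>0}Q_{a,e}\Big(1-\frac{Q_{b,e}}{Z_e}\Big)\le\sum_{\pi_e}(Z_e-Q_{b,e})\le\mathrm{TV}(Q_e,Q_{b,e})+\mathrm{TV}(Q_{a,e},Q_{b,e}).$$
The right side is at most $2\delta(b,a)+\delta(a,b)$. So the total probability of aborting is at most (15).

The procedure finishes with outcome $\pi$ with probability
$$P'(\pi)=\frac{\prod_aQ_a(\pi_{\partial a})}{\prod_eZ_e(\pi_e)},$$
where $0/0=0$. By (16) and $Q_e\le Z_e$, we have $P'\le P$. Thus the marginal of $P'$ on $\partial a_0$ is dominated both by the marginal of $P$ and by $Q_{a_0}$. Its mass is at least one minus (15), which proves the claim.

*Step 4: The estimation error.* Given $\Pi_{\partial a_0}$, the output of the honest worker at $a_0$ has the same law in $\mathsf E(\mathcal T)$ and $\mathsf E(\mathcal N_{a_0})$, again by the rectangle property. By (13) and (15), the two laws of this output have expected TV distance at most
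$$4h^2\sqrt B\,e^{-R/4}\le1/10 .$$

In $\mathsf E(\mathcal N_{a_0})$, at most $4RM$ samples depend on $\mu$. For any output $\hat w$ and any coordinate $j$, the Bayes error for the sign of a Gaussian mean gives
$$\Pr(\hat w_j\mu_j\le0)\ge\Phi\big(-\alpha\sqrt{4RM}\big)\ge\Phi(-1/\sqrt2)>0.23,$$
where $\Phi$ is the standard normal distribution function and $R\le d$ was used. In the real execution, this probability therefore exceeds $1/8$. The expected excess risk is at least $d\alpha^2/16=\sqrt{d/R}/(128M)$. This holds for every $a_0$, which completes the proof. ∎

**Remark 2.** The attack uses no knowledge of the honest samples, of their private coins, or of messages between honest workers. Theorem 2 therefore also holds with private links and secret validation data.

The two theorems match on networks of small honest diameter.

**Corollary 1.** *Consider Gaussian mean estimation with $M\ge d$, $h\ge2$, and $M,h\le\mathrm{poly}(d)$. Let the budget $B$ be at least the cost of Algorithm 1 and at most $\exp(\mathrm{polylog}\,d)$. With $R$ as in Theorem 2, let $(4R+2)\lceil\log_2h\rceil\le D\le\mathrm{polylog}\,d$. Over networks of degree at most six whose $h$ honest workers induce a connected subgraph of diameter at most $D$, the optimal worst-case excess risk of protocols of cost at most $B$ is*
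$$\tilde\Theta\Big(\frac{d}{hM}+\frac{\sqrt d}M\Big),$$
*and Algorithm 1 attains it.*

*Proof.* The upper bound is given in Remark 1.

For the lower bound, subdivide each edge of the infinite binary tree into $2R+1$ edges, and keep the first $h$ vertices in breadth-first order. A ball of radius $R$ contains at most one branching vertex, and hence at most $3R+1$ vertices. The tree is thus $R$-sparse, and its diameter is at most $(4R+2)\lceil\log_2h\rceil$. Since $R$ is polylogarithmic, Theorem 2 applies for large $d$ and gives the second term.

For the first term, let the Byzantine workers be silent and choose $\mu$ uniformly from $\{\pm(hM)^{-1/2}\}^d$. Each sign is missed with probability at least $\Phi(-1)$, so the expected excess risk is at least $d/(13hM)$. ∎

**Remark 3.** A path is $R$-sparse for every $R$. On its double, Theorem 2 shows that excess risk at most $Kd/(hM)$ requires $R\ge\min\{d,\ h^2/(128^2K^2d)\}$. Let $K$ be polylogarithmic and $h=\lceil d^{1/2+c}\rceil$, with $0<c\le\frac12$ fixed. Then $B\ge\exp(d^{2c-o(1)})$.

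## VI. Related Works

Server-based robust aggregation [2]–[4] assumes an honest majority. Its decentralized versions [5]–[7] limit the number or the weight of Byzantine neighbors in terms of the connectivity of the graph. Unlike this work, [6] and [7] allow heterogeneous honest data.

The use of each worker's own data as the ground truth, and the Poisson clock model, are taken from [1], which treats the complete graph. BALANCE [8] applies a similar distance test on any network with a connected honest subgraph, but its error bound does not decrease with the number of honest workers. Zhang et al. [9] obtain a linear speedup for nonconvex problems by identifying and removing the attackers. They assume a Byzantine minority that can be detected statistically. Theorem 1 requires neither a minority nor detection.

Trusted data at a server are used in [10] and [11], and aggregation weights are learned from such data in [12] and [13]. Semi-verified learning [14] and its application to gradient descent [15] give dimension-free errors with a Byzantine majority, provided that one party hears directly from sufficiently many workers. On a complete graph, such methods can therefore improve on the $\sqrt d$ term, so the optimality in Corollary 1 is a worst-case statement over networks. Theorem 2 shows that these dimension-free guarantees cannot be extended to sparse networks with polynomial communication. I am not aware of an earlier published lower bound of this kind, or of a published speedup guarantee for model exchange under the assumptions of Theorem 1.

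Several tools are borrowed. The weight update and its second-order bound come from [16] and [17], and their use with gradients and strong convexity follows [18]. The covering attack follows Fischer, Lynch and Merritt [19]. The rectangle property [20], the information bound (14), and the second-moment calculation for Gaussian mixtures [21] are standard. Identity (16) is the reparameterization used in belief propagation [22]. The new steps are the passage from local regret to network-wide noise averaging in Theorem 1, and the gluing of local experiments with additive error in Theorem 2.

## VII. Conclusions and Future Works

Validation on local data yields a provable gain from collaboration against any number of Byzantine workers. When the honest diameter is polylogarithmic, the best worst-case speedup with polynomial communication is $\min\{h,\sqrt d\}$ up to logarithmic factors, and an asynchronous exchange of models attains it.

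For large honest components of unrestricted diameter, the results leave a gap: a speedup of about $d^{1/3}$ is attainable, while about $d^{1/2}$ cannot be exceeded. Closing this gap and treating heterogeneous honest data remain open.
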